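# THE COST OF CERTIFYING MINIMAX ESTIMATORS OF A MULTIVARIATE NORMAL MEAN WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

The mean of a $k\ge3$ dimensional normal distribution with covariance matrix $DI$ is to be estimated under scaled squared error, $D$ being unknown and estimated on $n$ degrees of freedom. Call an estimator *certified* if it has an unbiased estimate of risk that never exceeds the minimax value $k$. We ask how closely the risk of an arbitrary minimax estimator can be matched, uniformly in the parameters, by a certified one. No invariance or smoothness is assumed of either estimator. Apart from an error $O(k^{9/10})$, the worst shortfall lies between constant multiples of $ke^{-(\rho+\varepsilon)n}$ and $ke^{-(\rho-\varepsilon)n}$ for every $\varepsilon>0$, where $\rho\approx0.0728$ solves an explicit equation. Thus, as $k\to\infty$, the certified estimators match all minimax estimators to within $o(k)$ if and only if $n\to\infty$.

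*AMS subject classifications.* Primary 62C20; Secondary 62F10, 62J07.

*Key words and phrases.* Minimax estimators, unbiased estimate of risk, unknown variance, superharmonic functions.

## 1. Introduction.

Suppose that

$$X\sim N_k(\theta,DI),\qquad Y\sim D\chi^2_n/(n+2)\tag{1.1}$$

are independent, where $k\ge3$, $1\le n<\infty$, and neither $\theta$ nor $D$ is known. For the loss $|\delta-\theta|^2/D$ the minimax value is $k$, the constant risk of $X$. The standard way to prove another estimator $\delta$ minimax is to exhibit a statistic $\hat R$ with

$$\hat R(X,Y)\le k,\qquad E\hat R=R(\theta,D;\delta)\quad\text{for all }\theta,D.\tag{1.2}$$

We call $\delta$ *certified* when such a statistic exists.

Stein introduced this method for known $D$, and showed that it applies to $X+D\nabla\log U(X)$ when $U$ is superharmonic [14]. Efron and Morris [6], who asked for a description of the minimax class, carried it over to (1.1). They considered the invariant rules

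$$\delta=[1-u\tau(u)]X,\qquad u=(k-2)Y/|X|^2.\tag{1.3}$$

Under regularity conditions they found that (1.3) is certified exactly when $0\le\tau\le2$ and

$$u^{(k-2)/2}\,[2-\tau(u)]^{1+2(k-2)/(n+2)}/\tau(u)\quad\text{is nondecreasing in }u.\tag{1.4}$$

This widened Baranchik's condition [1]. They also observed, for known $D$, that some minimax rules are not certified.

The question left open is whether the uncertified minimax estimators, invariant or not, can achieve anything that the certified ones cannot. It is measured by

$$\gamma_{k,n}=\sup_{\delta\ \text{minimax}}\ \inf_{\delta'\ \text{certified}}\ \sup_{\theta,D}\,\{R(\theta,D;\delta')-R(\theta,D;\delta)\}.\tag{1.5}$$

Clearly $0\le\gamma_{k,n}\le k$. Our main result (Theorems 2 and 4) is that for every $\varepsilon>0$ there is a constant $C$ such that, for all $k\ge3$ and $n\ge1$,

$$C^{-1}ke^{-(\rho+\varepsilon)n}-Ck^{9/10}\ \le\ \gamma_{k,n}\ \le\ Cke^{-(\rho-\varepsilon)n}+Ck^{9/10}.\tag{1.6}$$

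To define $\rho$, put $I(u)=(u-1-\log u)/2$. For $r>0$ let $a<1<b$ solve $I(a)=I(b)=r$, and set

$$H(r)=\max_{a\le\mu\le b}\Big\{\frac1\mu+\frac{2(\mu-a)(b-\mu)}{\mu^2}\Big\}.\tag{1.7}$$

The function $H$ is continuous and increases strictly from $H(0+)=1$. When $a=\frac12$, the expression in braces equals 2 at $\mu=a$ and is increasing there, so $H>2$. Hence $H(\rho)=2$ has a unique root. At this root $\frac12<a<b<2$, and $\rho<I(\frac12)<\frac1{10}$. The endpoints satisfy

$$a-\log a=b-\log b,\qquad(1+2a+2b)^2=32ab,$$

and numerically $a\approx0.553$, $b\approx1.641$, $\rho\approx0.0728$.

Three consequences of (1.6) as $k\to\infty$ are the following.

(i) For each fixed $n$, $\gamma_{k,n}$ has exact order $k$. The method (1.2) then misses a fixed fraction of the minimax risk.

(ii) Along any sequence $n=n_k$, $\gamma_{k,n}=o(k)$ if and only if $n\to\infty$.

(iii) If $n\to\infty$ with $n\le\log k$, then $\gamma_{k,n}=ke^{-(\rho+o(1))n}$.

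Theorem 4 also describes the matching estimators. They have the form $X+Y\tau\nabla\log U$, where $U$ is superharmonic in $X$, and $\tau$ satisfies, as a function of $Y$, the limiting form of (1.4). Within the error (1.6), the conditions of Stein and of Efron and Morris therefore account for every minimax estimator. The multiplier $\tau$ matters here. Merely substituting $Y$ for $D$ gives up the fraction $2/(n+2)$ of the saving in risk, as it does for the James–Stein rule [9], while the fraction in (1.6) is exponentially small.

Limits of the unbiased estimate of risk have been studied before in connection with admissibility. The positive-part James–Stein rule cannot be improved by that method (see Brown [4]), although Shao and Strawderman [13] improved it by other means. Maruyama and Strawderman [12] located the corresponding admissibility boundary for rules (1.3) with $D$ unknown. Further certified families have been constructed in [11] and, for known $D$ and several shrinkage targets, in [8, 2]. These papers do not compare the certified class with the whole minimax class.

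Section 2 reduces an arbitrary certified estimator to a one-dimensional rule, and Section 3 deduces the lower bound. Sections 4 and 5 prove the upper bound. Other covariance structures are discussed in Section 6.

## 2. Unbiased estimates of risk and a reduction to one dimension.

Write

$$Z=(X-\theta)/\sqrt D,\qquad\sigma=(\theta-X)/D,\qquad T=Y/D,\qquad\nu=(n+2)/4.$$

The operators $\nabla$, $\operatorname{div}$ and $\Delta$ act on $x$, and $\|\cdot\|$ is the operator norm. A dot denotes the derivative with respect to the logarithm of the scalar argument, so that $\dot\tau(y)=y\tau'(y)$. The letters $c$ and $C$ denote positive constants which may change from line to line.

The *saving* of the estimator $X+v(X,Y)$ is

$$s_v(\theta,D)=k-R=E\{2\sigma\cdot v-|v|^2/D\}.\tag{2.1}$$

Minimaxity means $s_v\ge0$, and it implies $E|v|^2\le4kD$. Certification means that $s_v$ has a nonnegative unbiased estimate $\hat s$.

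We use the normal and chi-square identities of [14] and [6],

$$E\,\sigma\cdot h=-E\operatorname{div}h,\qquad E\,T\psi(Y)=E(n\psi+2\dot\psi)/(n+2).\tag{2.2}$$

Let $v=yh(x,y)$, with $h$ locally Lipschitz and $y(|h|^2+|\dot h|^2+\|\nabla h\|)$ bounded. Taking $\psi=y|h|^2$ in (2.2) gives the unbiased estimate

$$\hat s=y\{-2\operatorname{div}h-|h|^2-h\cdot\dot h/\nu\}.\tag{2.3}$$

For the rule (1.3), with $\tau$ locally Lipschitz and $\tau,\dot\tau$ bounded, Theorem 1 of [6] gives

$$\hat s=(k-2)uG(u)-4u\dot\tau(u),\qquad G=\tau(2-\tau-\dot\tau/\nu).\tag{2.4}$$

Now regard $Y\tau(Y)$ as an estimator of the variance. With $E_d$ denoting expectation when $D=d$, define

$$S_\tau(d)=E_d\{2Y\tau(Y)-Y^2\tau^2(Y)/d\}=d-E_d\{Y\tau(Y)-d\}^2/d.\tag{2.5}$$

This is concave in $\tau$, and it equals $dn/(n+2)$ when $\tau\equiv1$. Let $\mathcal C_n$ be the class of functions satisfying

$$0\le\tau\le2,\qquad y^\nu[2-\tau(y)]\ \text{ nondecreasing}.\tag{2.6}$$

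Condition (2.6) is the limit of (1.4), raised to the power $2\nu/(k-2)$, as $k\to\infty$. For locally Lipschitz $\tau$, the monotonicity says that $\tau+\dot\tau/\nu\le2$.

The first theorem shows that (2.6) governs all certified estimators. The device of averaging over normal priors is taken from [5].

**THEOREM 1.** *If $X+v$ is certified, there is a $\tau\in\mathcal C_n$ such that, for every $0<d\le1$, the average of $s_v(\theta,d)$ over $\theta\sim N_k(0,(1-d)I)$ is at most $kS_\tau(d)$.*

**REMARK 1.** Take $d=1$, and then translate and rescale. It follows that every certified estimator has risk at least $kE(1-2T)_+^2$ at every parameter point. For $n=2$ this bound is $(1-2/e)k$.

In the other direction, the rule (1.3) nearly attains $kS_\tau$, whether or not (2.6) holds.

**LEMMA 1.** *Let $k\ge6$, and let $\tau$ be locally Lipschitz with $|\tau|+|\dot\tau|/\nu\le B$. Then $|S_\tau'|\le C\sqrt n$ on $(0,\infty)$, and the saving $s$ of (1.3) satisfies*

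$$|s(\theta,D)-kS_\tau(d)|\le Cn\sqrt k\,d,\qquad d=k/(k+|\theta|^2/D).\tag{2.7}$$

*The constant depends only on $B$.*

**PROOF OF THEOREM 1.** Under each of the stated mixtures, $X\sim N_k(0,I)$ independently of $Y$, and $E(\sigma\mid X,Y)=-X$. Taking expectations over $X$ alone, put

$$A(y)=-E\,X\cdot v(X,y)/k,\qquad K(y)=E|v(X,y)|^2/k,\qquad P(y)=E\hat s(X,y)/k.$$

Then $P\ge0$ and $A^2\le K$. The average saving, divided by $k$, is

$$E_dP(Y)=E_d\{2A(Y)-K(Y)/d\},\qquad0<d\le1,\tag{2.8}$$

and all terms are integrable.

The density of $Y$ is proportional to $y^{2\nu-2}e^{-2\nu y/d}$. By Fubini's theorem and the uniqueness of Laplace transforms, (2.8) implies that for almost every $y$,

$$K(y)y^{2\nu-2}=2\nu\int_0^y\{2A(w)-P(w)\}w^{2\nu-2}\,dw.$$

The right side is absolutely continuous and nonnegative. Write it as $(y^\nu\tau)^2$ with $\tau\ge0$. Then $K=y^2\tau^2$ and $A\le y\tau$ almost everywhere, so

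$$\{(y^\nu\tau)^2\}'\le4\nu y^{\nu-1}(y^\nu\tau).$$

Thus $\{(y^\nu\tau)^2+\varepsilon\}^{1/2}$ has derivative at most $2\nu y^{\nu-1}$. Letting $\varepsilon\to0$ shows that $2y^\nu-y^\nu\tau$ is nondecreasing. This function vanishes at zero, so $\tau\in\mathcal C_n$. Finally, the right side of (2.8) is at most $S_\tau(d)$. ∎

**PROOF OF LEMMA 1.** By (2.2), $S_\tau(d)=E_dYG(Y)$, and $G$ is bounded. The score of $Y$ for $\log d$ has variance $n/2$. Hence $|S_\tau(d)|\le Cd$ and $|S'_\tau|\le C\sqrt n$.

Write $u=dVT$, where $V=(k-2)D/(d|X|^2)$ is independent of $T$. The variable $|X|^2/D$ is distributed as $\chi^2_{k+2J}$, with $J$ Poisson of mean $|\theta|^2/(2D)$. Its inverse second moment is therefore

$$E\{(k+2J-2)(k+2J-4)\}^{-1}\le C(d/k)^2,$$

so $EV^2\le C$. Also, $d|X|^2/D$ has mean $k$ and variance at most $4k$. The Cauchy–Schwarz inequality gives $E|V-1|=E\,V|1-V^{-1}|\le C/\sqrt k$. By (2.4), $s=(k-2)ES_\tau(dV)+O(nd)$, and (2.7) follows. ∎

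## 3. Minimax estimators that no certified estimator matches.

**THEOREM 2.** *For every $r>\rho$ there are constants $c,C>0$ such that*

$$\gamma_{k,n}\ge cke^{-rn}-Cn\sqrt k\qquad\text{for all }k\ge3,\ n\ge1.$$

*The bound remains valid if the supremum in (1.5) is restricted to minimax rules of the form (1.3).*

This gives the left half of (1.6) when $n\le k^{2/5}$. For larger $n$, the left side of (1.6) is negative once $C$ is large enough. The proof consists of a lemma and two examples.

**LEMMA 2.** *Let $\tau_0$ be locally Lipschitz with $|\tau_0|+|\dot\tau_0|/\nu\le B$, and suppose that $S_{\tau_0}\ge0$ on $(0,1]$. Given $d_1,d_2\in(0,1]$, put $\bar S(\tau)=\frac12\{S_\tau(d_1)+S_\tau(d_2)\}$. Then*

$$\gamma_{k,n}\ge k\Big\{\bar S(\tau_0)-\sup_{\tau\in\mathcal C_n}\bar S(\tau)\Big\}-Cn\sqrt k,\tag{3.1}$$

*where $C$ depends only on $B$.*

**PROOF.** The quantity in braces is at most 1. We may therefore assume that $k\ge6$, that $n/\sqrt k$ is small, and that $B\ge1$.

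Let $\tau_1=(1-\varepsilon)\tau_0+\varepsilon$. By concavity, $S_{\tau_1}(d)\ge(1-\varepsilon)S_{\tau_0}(d)+\varepsilon d/3$. Take $\varepsilon=3Cn/\sqrt k$, with $C$ from (2.7). Then the rule (1.3) built on $\tau_1$ has saving

$$s\ge(1-\varepsilon)kS_{\tau_0}(d)\ge0,$$

so it is minimax.

If $D=d_i$ and $\theta\sim N_k(0,(1-d_i)I)$, the quantity $d$ of (2.7) satisfies $E|d-d_i|\le\sqrt{2/k}$. The average saving of our rule is thus at least $kS_{\tau_0}(d_i)-Cn\sqrt k$. By Theorem 1, that of any certified estimator is at most $kS_\tau(d_i)$, with the same $\tau\in\mathcal C_n$ for $i=1,2$. Averaging over $i$ proves (3.1). ∎

**EXAMPLE 1 (a gap for every $n$).** Fix $n$ and take $d_1=d_2=1$. Choose a smooth $\xi$ with compact support in $(0,\frac12)$ such that $\dot\xi\le0$ on $(0,\frac14]$, $\dot\xi<0$ on $[\frac18,\frac16]$, and

$$E(1-2T)T\xi(T)>0.$$

The last condition can be met by adding a large positive bump in $(\frac14,\frac12)$. Put $\tau_0=\min(2,1/y)+\varepsilon\xi$.

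For small $\varepsilon>0$, the function $G$ of (2.4) is nonnegative outside $[\frac14,\frac12]$ and at least $-C\varepsilon$ on that interval. It is at least $c\varepsilon$ on $[\frac18,\frac16]$ and at least $c$ on $(\frac12,1]$. With $\beta=2\nu/d$, the quantity $S_{\tau_0}(d)$ is a positive multiple of

$$\int_0^\infty G(y)y^{n/2}e^{-\beta y}dy\ \ge\ c\varepsilon e^{-\beta/6}-C\varepsilon e^{-\beta/4}+ce^{-\beta}.$$

The first term outweighs the second when $\beta\ge\beta_0$, where $\beta_0$ does not depend on $\varepsilon$. The third does so when $\beta\le\beta_0$, provided $\varepsilon$ is small. Hence $S_{\tau_0}\ge0$. Moreover,

$$S_{\tau_0}(1)=1-E(1-2T)_+^2+2\varepsilon E(1-2T)T\xi(T)+O(\varepsilon^2),$$

whereas $S_\tau(1)\le1-E(1-2T)^2_+$ on $\mathcal C_n$. The quantity in braces in (3.1) is therefore positive for small $\varepsilon$.

For the next example, and again in Section 5, we need the density of $\log T$ at the point $\log u$. It is

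$$f(u)=C_n e^{-nI(u)-u}\ \propto\ u^{n/2}e^{-2\nu u},\qquad c\sqrt n\le C_n\le C\sqrt n.\tag{3.2}$$

**EXAMPLE 2 (the exponent).** Choose $r'>\rho$ so close to $\rho$ that the roots $a<b$ of $I=r'$ still satisfy $a>\frac12$. Give equal prior weights to $d_1=1$ and $d_2=a/b$. The Bayes estimator for the loss in (2.5) is $\varphi(y)=1/E(d^{-1}\mid Y=y)$, which lies in $[d_2,1]$. With $\tau^*=\varphi/y$,

$$\bar S(\tau^*)-\bar S(\tau)=E\{(Y\tau-\varphi)^2/\varphi\}.\tag{3.3}$$

Since $\log(b/a)=b-a$, the posterior odds of $d_1$ against $d_2$ are

$$\exp\big[(b-a)\{1+2\nu(y/a-1)\}\big].\tag{3.4}$$

Fix $\kappa\in(1/a,2)$ and let $\tau_0=\min(\kappa,\tau^*)$. By (3.4), $|\varphi'|\le C\nu$. Hence $|\tau_0|+|\dot\tau_0|/\nu$ is bounded uniformly in $n$. We establish three facts for large $n$.

*First, $S_{\tau_0}\ge0$ on $(0,1]$.* We have

$$S_{\tau_0}(d)/d=E\,T\tau_0(dT)\{2-T\tau_0(dT)\},$$

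and $d_2/2\le\tau_0\le\kappa$ on $(0,2]$. Fix $u_0\in(1,2/\kappa)$. The integrand exceeds a positive constant when $\frac12\le T\le u_0$, and it always exceeds $-4T^2$. The claim follows because $T\to1$ in mean square.

*Second, $\tau_0$ is nearly Bayes.* If $\tau_0(y)\ne\tau^*(y)$, then $y<\varphi(y)/\kappa\le1/\kappa<a$. On $(0,1/\kappa]$ the odds (3.4) tend uniformly to zero, so $\varphi\to d_2$ there. Fix $a'\in(1/\kappa,a)$. For large $n$ the two rules differ only when $y\le d_2a'$, and (3.3) gives

$$\bar S(\tau^*)-\bar S(\tau_0)\le P(T\le a')=e^{-n\{I(a')+o(1)\}},\qquad I(a')>r'.\tag{3.5}$$

*Third, no member of $\mathcal C_n$ is this close to Bayes.* Put $y=ae^{z/\nu}$. By (3.4), $1/\tau^*(y)$ converges locally uniformly in $z$ to

$$\mu(z)=a+\frac{b-a}{1+e^{(b-a)(1+2z)}},\qquad\mu'=-2(\mu-a)(b-\mu).$$

Consequently

$$\frac d{dz}\Big\{e^z\Big(2-\frac1\mu\Big)\Big\}=e^z\Big\{2-\frac1\mu-\frac{2(\mu-a)(b-\mu)}{\mu^2}\Big\}.$$

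Since $H(r')>2$ and $\mu$ takes every value in $(a,b)$, this derivative is negative on some compact interval. On that interval, $e^z(2-1/\mu)$ has positive $L^2$ distance from the set of nondecreasing functions. But $e^z\{2-\tau(ae^{z/\nu})\}$ is nondecreasing for every $\tau\in\mathcal C_n$. The $L^2(dz)$ distance from $\tau^*$ to $\mathcal C_n$ on the interval is therefore bounded away from zero for large $n$. By (3.2), the marginal density of $z$ there is at least $cn^{-1/2}e^{-r'n}$. Hence (3.3) gives

$$\bar S(\tau^*)-\sup_{\tau\in\mathcal C_n}\bar S(\tau)\ge cn^{-1/2}e^{-r'n}.\tag{3.6}$$

**PROOF OF THEOREM 2.** Use Example 2 with $r'<r$. By (3.5) and (3.6), the quantity in braces in (3.1) is at least $e^{-rn}$ for all $n\ge n_0$. Example 1 covers the finitely many smaller $n$. The minimax rules constructed in Lemma 2 have the form (1.3). ∎

## 4. A superharmonic score common to all means.

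The saving (2.1) involves the unobservable vector $\sigma$. In this section we replace $\sigma$ by a function of $X$ alone, with a one-sided error that is small for every $\theta$. The variable $Y$ plays no part here.

Let $\phi_D$ be the $N_k(0,DI)$ density. Differentiation in $\log D$ gives

$$\int|\phi_D-\phi_{D'}|\le\sqrt k\,|\log(D/D')|.\tag{4.1}$$

From now on $t=k^{-3/4}$.

**THEOREM 3.** *Let $B\ge1$, $J\le Bk^2$ and $D_1,\dots,D_J\in[1,B]$. Let $h_1,\dots,h_J$ be measurable vector fields on $\mathbb R^k$ such that*

$$|h_j|^2\le Bk,\qquad\int|h_j|^2\psi^2\le Bk\int|\nabla\psi|^2\quad\text{for all }\psi\in C_c^1.\tag{4.2}$$

*Then there are a smooth gradient field $\bar g$ and a smooth function $Q$ with*

$$|\bar g|^2\le Q\le-\operatorname{div}\bar g\le k,\qquad\|\nabla\bar g\|\le k,\qquad|\nabla Q|^2\le k^{7/4}Q,\tag{4.3}$$

*such that*

$$E_{\theta,D_j}\{\sigma-\bar g(X)\}\cdot h_j(X)\le Ck^{9/10}\qquad\text{for all }\theta,j.\tag{4.4}$$

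*The constant depends only on $B$.*

**REMARK 2.** The proof starts from mixtures of translates of Stein's harmonic prior, as in George's multiple shrinkage [8]. The weights are chosen by a fixed-point argument so as to pass a list of tests. That idea comes from work on calibrated forecasting, for example [15].

**PROOF.** *Step 1: the mixtures.* Take a finite list of items $i$. Each item consists of a point $\theta_i$, an index $j_i$, and a type, 1 or 2. For a probability vector $\lambda$ on the list, put

$$p_i=\phi_{D_{j_i}}(\cdot-\theta_i),\qquad M=\sum\lambda_ip_i,\qquad U=\sum\lambda_i\int_{D_{j_i}}^\infty\phi_s(\cdot-\theta_i)\,ds,$$

and let $g=\nabla\log U$ and $\bar g=g*\phi_t$. The heat equation gives $\Delta U=-2M$. At infinity $U$ has exact order $|x|^{2-k}$, and $\nabla U=O(|x|^{1-k})$.

Since $D_j\ge1$, $U$ is the convolution of a positive measure with $\phi_1$. Thus $I+\nabla g$ is a posterior covariance matrix, and is nonnegative definite. Taking its trace, we obtain

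$$|g|^2+2M/U=-\operatorname{div}g\le k,\qquad\|\nabla g\|\le k.\tag{4.5}$$

It follows that $|\bar g|^2\le-\operatorname{div}\bar g\le k$. Multiplying by $\psi^2$ and integrating by parts gives $\int|\bar g|^2\psi^2\le4\int|\nabla\psi|^2$. So $\bar g$ also satisfies bounds of the form (4.2).

The *test field* of item $i$ is $h_{j_i}$ for type 1 and $\bar g$ for type 2. Denote it by $e_i$, and let

$$F_i(\lambda)=E_{\theta_i,D_{j_i}}(\sigma-g)\cdot e_i=\int(\nabla p_i-p_ig)\cdot e_i.$$

Put $\alpha=k^{-2}$, $w=U^\alpha$, $W=\sum\lambda_iw(\theta_i)$ and $\Gamma=k^{3/4}\sqrt{\log k}$. We shall prove that, for every list and every $\lambda$,

$$\sum\lambda_iw(\theta_i)F_i(\lambda)\le C\Gamma W.\tag{4.6}$$

*Step 2: proof of (4.6).* The function $w$ is superharmonic, and by (4.5) $\log w$ has Lipschitz constant at most $k^{-3/2}$. Under $p_i$, therefore, $w(X)/w(\theta_i)-1$ has $L^2$ norm at most $C/k$. The $L^2$ norms of $(\sigma-g)\cdot e_i$ and of $\Delta p_i/p_i=(|Z|^2-k)/D_{j_i}$ are at most $Ck$ and $\sqrt{2k}$. Hence

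$$\int wM\le CW,\qquad\sum\lambda_i\int w|\Delta p_i|\le C\sqrt k\,W,\tag{4.7}$$

and replacing $w(\theta_i)$ by $w(x)$ inside the integrals changes the left side of (4.6) by at most $CW$.

Group the items into at most $2J$ classes $\kappa$, according to index and type. Let $e_\kappa$ be the test field of a class, $M_\kappa$ its part of $M$, and $q_\kappa=M_\kappa/U$. Then $q_\kappa\le k/2$ and $\nabla M_\kappa-M_\kappa g=U\nabla q_\kappa$. With $\varepsilon=k^{-4}$, the sum that remains to be bounded is

$$\sum_\kappa\int wU\,\nabla q_\kappa\cdot e_\kappa\le\Big\{\sum_\kappa\int\frac{wU|\nabla q_\kappa|^2}{q_\kappa+\varepsilon}\Big\}^{1/2}\Big\{\sum_\kappa\int wU(q_\kappa+\varepsilon)|e_\kappa|^2\Big\}^{1/2}.\tag{4.8}$$

For the first factor let $\Phi(q)=(q+\varepsilon)\log(1+q/\varepsilon)-q$. Then $\Phi\ge0$, $\Phi''=1/(q+\varepsilon)$, and $0\le\Phi'\le C\log k$ on $[0,k/2]$. Differentiation gives, with $q=q_\kappa$,

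$$\Delta\{U\Phi(q)\}=U\Phi''|\nabla q|^2+\Phi'\Delta M_\kappa+(\Phi-q\Phi')\Delta U.$$

The last term is a product of two nonpositive factors. Moreover $\int w\Delta\{U\Phi(q)\}=\int U\Phi(q)\Delta w\le0$, there being no boundary terms because $q$ has Gaussian decay. Therefore

$$\int\frac{wU|\nabla q_\kappa|^2}{q_\kappa+\varepsilon}\le C\log k\int w|\Delta M_\kappa|.$$

By (4.7), the first sum on the right of (4.8) is at most $C\sqrt k\,(\log k)W$.

For the second factor take $\psi=(wU)^{1/2}$. Integration by parts gives

$$\int|\nabla\psi|^2\le\int wU|g|^2=\alpha^{-1}\int\nabla w\cdot\nabla U=2\alpha^{-1}\int wM\le Ck^2W.$$

Inequality (4.2) extends to this $\psi$ by cutting off at radius $R$, because $R^{-2}\int_{R<|x|<2R}\psi^2=O(R^{-\alpha(k-2)})$. Hence $\int wU|e_\kappa|^2\le Ck^3W$. The second sum on the right of (4.8) is thus at most $CkW+2J\varepsilon\, Ck^3W\le CkW$. This proves (4.6).

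*Step 3: choice of the weights.* By (4.6), every $\lambda$ has an item $i$ in its support with $F_i(\lambda)\le C\Gamma$. Each $F_i$ is continuous in $\lambda$, by dominated convergence.

The Knaster–Kuratowski–Mazurkiewicz lemma [10] states that closed subsets $A_i$ of a simplex have a common point if every point of the simplex belongs to some $A_i$ with $i$ in its support. Hence a single $\lambda$ satisfies $F_i(\lambda)\le C\Gamma$ for all $i$.

Let the lists increase so as to include both types, all indices $j$, and a countable dense set of points $\theta$. By (4.5) and the Arzelà–Ascoli theorem, a subsequence of the resulting fields converges locally uniformly. The limit, again called $g$, is a $k$-Lipschitz gradient field with $|g|^2\le-\operatorname{div}g\le k$ almost everywhere. Put $\bar g=g*\phi_t$. Dominated convergence and continuity in $\theta$ give

$$E_{\theta,D_j}(\sigma-g)\cdot h_j\le C\Gamma,\qquad E_{\theta,D_j}(\sigma-g)\cdot\bar g\le C\Gamma\qquad\text{for all }\theta,j.\tag{4.9}$$

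*Step 4: smoothing.* Let $Q=|g|^2*\phi_t$. Applying the Cauchy–Schwarz inequality to each directional derivative gives $|\nabla Q|^2\le t^{-1}(|g|^4*\phi_t)\le k^{7/4}Q$. The rest of (4.3) follows by convolution.

By (2.2), $E\sigma\cdot\bar g\ge EQ$. The second part of (4.9) then gives $Eg\cdot\bar g\ge EQ-C\Gamma$. Using (4.1), we obtain

$$E|g-\bar g|^2\le E|g|^2-EQ+C\Gamma\le k^{3/2}t+C\Gamma\le C\Gamma.$$

So replacing $g$ by $\bar g$ in the first part of (4.9) costs at most $C\sqrt{k\Gamma}\le Ck^{9/10}$. ∎

## 5. A certified substitute for an arbitrary minimax estimator.

**THEOREM 4.** *For every $0<r<\rho$ there is a constant $C$ with the following property. If $k\ge3$, $n\ge1$, and $\delta$ is minimax in the model (1.1), there is a certified estimator $\delta'$ such that*

$$R(\theta,D;\delta')\le R(\theta,D;\delta)+C(ke^{-rn}+k^{9/10})\qquad\text{for all }\theta,D.$$

*It can be taken in the form*

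$$\delta'=X+Y\tau(X,Y)\nabla\log U(X,Y),\tag{5.1}$$

*where $U(\cdot,y)$ is positive and superharmonic for each $y$, and $\tau(x,\cdot)\in\mathcal C_n$ for each $x$.*

Throughout this section $r$ is fixed, and constants depend only on $r$. Let $a<b$ be the roots of $I=r$, so that $\frac12<a<1<b<2$. Write

$$H(r)=2-4\eta,\qquad\mathcal E=ke^{-rn}+k^{9/10},$$

where $0<\eta<\frac14$. We may assume that $k$ and $n$ both exceed a large constant. Otherwise $k\le C\mathcal E$, and $\delta'=X$ will serve.

Let $u^*$ denote the point of $[a,b]$ nearest to $u$. Define $\tilde f$ to agree with the density (3.2) on $[a,b]$ and to satisfy

$$d\log\tilde f(u)/d\log u=n/2-2\nu u^*\tag{5.2}$$

everywhere. Then $\tilde f\ge f$. The slope (5.2) is at least $cn$ to the left of $a$ and at most $-cn$ to the right of $b$. Hence

$$\int_{u\notin[a,b]}(1+u)\tilde f(u)\,\frac{du}u\le Ce^{-rn}.\tag{5.3}$$

Let $\delta=X+v$ be minimax, and put $\bar v=v\,1\{|v|^2\le32ky\}$. Minimaxity is used only in the next lemma. Its method, integrating the risk against $\psi^2$, goes back to Brown [3].

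**LEMMA 3.** *We have $s_v\le s_{\bar v}+C\mathcal E$. Moreover, $V_D(x)=E_D|\bar v(x,Y)|^2$ satisfies*

$$V_D\le32kD,\qquad\int V_D\psi^2\le32(k+1)D^2\int|\nabla\psi|^2\quad\text{for all }\psi\in C^1_c.\tag{5.4}$$

**PROOF.** The integrand of (2.1) never exceeds $|Z|^2$. Where $v\ne\bar v$ and $T\ge a$, it can be positive only if $|Z|^2>4k$. Thus

$$s_v-s_{\bar v}\le E|Z|^21\{|Z|^2>4k\}+kP(T<a)\le C\mathcal E.$$

The first bound in (5.4) holds because $EY\le D$. For the second, put $p=\psi^2*\phi_D$. The Cauchy–Schwarz inequality gives $\int|\nabla p|^2/p\le4\int|\nabla\psi|^2$. Integrating $s_v\ge0$ against $\psi^2(\theta)d\theta$ gives $\int p\,E_D|v|^2\le2D\int\nabla p\cdot E_Dv$, where the left side is finite. Therefore

$$\int pV_D\le\int p\,E_D|v|^2\le16D^2\int|\nabla\psi|^2.$$

Now $\psi^2\le2p+2(\psi-\psi*\phi_D)^2$. By Plancherel's theorem, $\int(\psi-\psi*\phi_D)^2\le(D/2)\int|\nabla\psi|^2$. Together these inequalities give (5.4). ∎

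The next lemma applies Theorem 3 at every scale and joins the results.

**LEMMA 4.** *There are locally Lipschitz $g(x,y)$ and $Q(x,y)$, with $g(\cdot,y)$ a $C^1$ gradient field, such that*

$$|g|^2\le Q\le-\operatorname{div}g\le Ck/y,\qquad\|\nabla g\|\le Ck/y,\qquad y|\nabla Q|\le Ck^{7/8}\sqrt Q,\tag{5.5}$$

$$|\dot g|\le\eta\nu\sqrt Q/8,\qquad|\dot Q|\le\eta\nu Q/8,\tag{5.6}$$

*and $E(\sigma-g)\cdot\bar v\le C\mathcal E$ for all $\theta,D$.*

**PROOF.** Put $N=\min(n,k)$, $\ell=\sqrt{N/n}$ and $A=\eta N/64$. We may assume $A\ge4$. Fix an integer $L\ge256/\eta$. With $z=\ell^{-1}\log y$, define weights that sum to one by

$$\chi_m(y)\ \propto\ 1/\cosh\{A(z-m)\},\qquad m\in\mathbb Z.$$

Then $|\dot\chi_m|\le(2A/\ell)\chi_m\le(\eta\nu/8)\chi_m$. Also $\chi_m\le\min\{1,2e^{-A(|z-m|-1/2)}\}$, which implies

$$\sum_m\chi_me^{2|z-m|}\le C,\qquad\sum_{|z-m|>L}\chi_me^{2|z-m|}\le Ce^{-N}.\tag{5.7}$$

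Let window $m$ be the set of $D$ with $|\ell^{-1}\log D-m|\le2L$. Place in it a grid of $4Lk^2+1$ points, with mesh $\ell/k^2$ in $\log D$. To each grid point $D$ attach the field $E_D\{\chi_m(Y)\bar v(x,Y)\}$, whose squared length is at most $V_D$.

Rescale so that the smallest variance in the window is 1. By (5.4), Theorem 3 applies with $B$ depending only on $L$. In the original units it yields $g_m(x)$ and $Q_m(x)$ such that

$$|g_m|^2\le Q_m\le-\operatorname{div}g_m\le Cke^{-m\ell},\quad\|\nabla g_m\|\le Cke^{-m\ell},\quad|\nabla Q_m|\le Ck^{7/8}e^{-m\ell}\sqrt{Q_m},$$

and such that, for all $\theta$ and all $D$ on the grid,

$$E\,\chi_m(\sigma-g_m)\cdot\bar v\le Ck^{9/10}.\tag{5.8}$$

For $D$ in the window, both terms of this integrand have $L^2$ norm at most $Ck$. The score of $(X,Y)$ for $\log D$ has variance $(k+n)/2$. So the derivative of the left side of (5.8) in $\log D$ is at most $Ck\sqrt{k+n}$ in absolute value. Since $\ell\sqrt{k+n}\le\sqrt{2k}$, (5.8) extends to the whole window.

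Set $g=\sum\chi_mg_m$ and $Q=\sum\chi_mQ_m$. Because $ye^{-m\ell}\le e^{|z-m|}$, the bounds (5.5) follow from (5.7) and the Cauchy–Schwarz inequality. The bounds (5.6) follow from the bound on $\dot\chi_m$.

A given $D$ lies in at most $4L+1$ windows, and (5.8) applies to each of them. The other windows contribute to $E(\sigma-g)\cdot\bar v$ at most

$$Ck\,E\sum_{m:\ D\notin\text{window }m}\chi_m(Y)\big(\sqrt T+e^{|z-m|/2}\big).\tag{5.9}$$

If $|\log T|\le L\ell$, every $m$ in this sum has $|z-m|>L$, and the second part of (5.7) applies. Chernoff's bound, with $I(e^{\pm s})\ge\min(s,s^2)/6$, gives

$$P(|\log T|>L\ell)\le P\{|\log(\chi_n^2/n)|>L\ell/2\}\le2e^{-NL/12}\le2e^{-2N}.$$

On this event we use the first part of (5.7) and the Cauchy–Schwarz inequality. Thus (5.9) is at most $Cke^{-N}\le C\mathcal E$. ∎

By Lemmas 3 and 4,

$$s_v\le E\{2g\cdot\bar v-T|\bar v|^2/Y\}+C\mathcal E.\tag{5.10}$$

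The only unobservable quantity left in this integrand is $T$. It remains to estimate $T$ by a rule that obeys (2.6) and varies slowly in $x$. This is where $\rho$ enters.

Let $\mathcal T$ be the set of locally Lipschitz functions $\tau(x,y)$ which satisfy, almost everywhere,

$$\tfrac12\le\tau\le2,\qquad y|\nabla\tau|^2\le4e\,k^{3/4},\qquad|\dot\tau|\le C_0n,\qquad\tau+\dot\tau/\nu\le2-3\eta.\tag{5.11}$$

Here $C_0$ is a sufficiently large constant. The set $\mathcal T$ is convex, and it is compact under locally uniform convergence.

**LEMMA 5.** *There is a $\tau\in\mathcal T$ such that, for all $\theta,D$,*

$$E\{2g\cdot\bar v-T|\bar v|^2/Y\}-E\{Y|g|^2(2\tau-T\tau^2)\}\le C\mathcal E.\tag{5.12}$$

**PROOF.** The left side is continuous and convex in $\tau$, and its average under a prior is linear in the prior. For such a function, with $\mathcal T$ compact and convex, Fan's minimax theorem [7] allows the minimum over $\tau$ and the supremum over finitely supported priors to be interchanged. It is therefore enough to find, for each finitely supported prior on $(\theta,D)$, a $\tau\in\mathcal T$ satisfying the average of (5.12).

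Fix such a prior, with masses $\lambda_i$ at $(\theta_i,D_i)$. Replace the explicit factor $T$ in both integrands by $T^*$, after which they are bounded by $Ck$. Then change the model, keeping $Y=DT$ but giving $\log T$ the density proportional to $\tilde f$. By (5.3), these two changes cost at most $Cke^{-rn}$. We work in the changed model for the rest of the proof. In it, $ET\le C$.

Let $\mu=E(T^*\mid X,Y)$. Given $(X,Y)$, the first integrand has mean at most $Y|g|^2/\mu$. The second has mean $Y|g|^2\{1/\mu-\mu(\tau-1/\mu)^2\}$. So it suffices to find $\tau\in\mathcal T$ with

$$E(\tau-1/\mu)^2\le Ck^{-1/4}.\tag{5.13}$$

For $m\in\mathbb Z$ let $X_m=X+(te^m)^{1/2}Z'$, where $Z'$ is an independent standard normal vector. Put

$$\mu_m(x,y)=E(T^*\mid X_m=x,Y=y)=\sum_i\pi_i\,(y/D_i)^*,$$

where the posterior weights are $\pi_i\propto\lambda_i\,\phi_{D_i+te^m}(x-\theta_i)\tilde f(y/D_i)$. By (5.2),

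$$\dot\mu_m=\sum_i\pi_i\,(y/D_i)1\{a<y/D_i<b\}-2\nu\operatorname{Var}_\pi T^*.$$

The sum lies in $[0,b]$, and the variance is at most $(\mu_m-a)(b-\mu_m)$. Hence $\tau_m=1/\mu_m$ satisfies $|\dot\tau_m|\le Cn$ and, by (1.7),

$$\tau_m+\dot\tau_m/\nu\le H(r)=2-4\eta.$$

Let $\omega_m(y)=(1-|\log y-m|)_+$ and define

$$\tau(x,y)=\sum_m\omega_m(y)\,\{\tau_m(\cdot,y)*\phi_{te^m}\}(x).$$

Convolution preserves the bounds on $\tau_m$, and it gives a gradient of length at most $2(te^m)^{-1/2}$. The weights $\omega_m$ change $\dot\tau$ by at most 2, and $2/\nu\le\eta$ for large $n$. Thus $\tau\in\mathcal T$.

By Jensen's inequality, the left side of (5.13) is at most $16\sum_mE\,\omega_m\{\mu_m(X_m,Y)-\mu(X,Y)\}^2$. Since $\mu$ is also the conditional mean of $T^*$ given $(X,Y,Z')$,

$$\begin{aligned}E\,\omega_m\{\mu_m(X_m,Y)-\mu(X,Y)\}^2&=E\,\omega_m\{T^*-\mu_m(X_m,Y)\}^2-E\,\omega_m\{T^*-\mu(X,Y)\}^2\\&\le E\,\omega_m\{T^*-\mu(X_m,Y)\}^2-E\,\omega_m\{T^*-\mu(X,Y)\}^2.\end{aligned}$$

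The inequality holds because $\mu_m$ is the best predictor based on $(X_m,Y)$.

Condition on $(\theta,D,Y)$ and apply (4.1). The last difference is then at most $C\sqrt k\,t\,E(\omega_me^m/D)$. Where $\omega_m>0$ we have $e^m\le eY$. So the sum over $m$ is at most $C\sqrt k\,t\,ET\le Ck^{-1/4}$, which proves (5.13). ∎

**PROOF OF THEOREM 4.** Take $g,Q$ from Lemma 4 and $\tau$ from Lemma 5. Where $Q$ is small there is little margin for the term $g\cdot\nabla\tau$ that arises in (2.3), so we move $\tau$ toward 1 there. Put

$$K=k^{9/10},\qquad\zeta=\frac{yQ}{yQ+K},\qquad\tilde\tau=1+\zeta(\tau-1),\qquad\delta'=X+Y\tilde\tau g.$$

Then $\frac12\le\tilde\tau\le2$. By (5.6), $|\dot\zeta|\le(1+\eta\nu/8)/4\le\eta\nu$ for large $n$. With (5.11) this gives

$$\tilde\tau+\dot{\tilde\tau}/\nu\le2-2\eta.\tag{5.14}$$

By (5.5), $|\nabla\zeta|\le Ck^{7/8}\sqrt Q/(yQ+K)$ and $yQ\le Ck$. With (5.11) this gives

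$$y|g||\nabla\tilde\tau|\le y\sqrt Q\,(\zeta|\nabla\tau|+|\nabla\zeta|)\le Ck^{7/8}\zeta.\tag{5.15}$$

Formula (2.3) applies to $h=\tilde\tau g$, and it yields

$$\hat s=y\big\{-2\tilde\tau\operatorname{div}g-\tilde\tau(\tilde\tau+\dot{\tilde\tau}/\nu)|g|^2-\tilde\tau^2g\cdot\dot g/\nu-2g\cdot\nabla\tilde\tau\big\}.$$

By (5.5) and (5.14), the first two terms in braces total at least $2\eta\tilde\tau Q\ge\eta Q$. By (5.6), the third is at least $-\eta Q/2$. For the fourth we use (5.15) and $\zeta\le yQ/K$. The result is

$$\hat s\ge yQ\,(\eta/2-Ck^{-1/40}),$$

which is nonnegative for large $k$. Thus $\delta'$ is certified.

Let $s'$ be the saving of $\delta'$. By (2.1), (2.2), (5.5) and (5.15),

$$s'=E\{-2Y\operatorname{div}(\tilde\tau g)-TY\tilde\tau^2|g|^2\}\ge E\{Y|g|^2(2\tilde\tau-T\tilde\tau^2)\}-Ck^{7/8}.$$

Since $y|g|^2|\tilde\tau-\tau|\le yQ(1-\zeta)\le K$, replacing $\tilde\tau$ by $\tau$ on the right costs at most $CK$. Now (5.12) and (5.10) give $s'\ge s_v-C\mathcal E$ for all $\theta,D$.

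Finally, $g(\cdot,y)$ is a gradient, so it equals $\nabla\log U(\cdot,y)$ for a positive function $U$. By (5.5), $\Delta U/U=\operatorname{div}g+|g|^2\le0$. By (5.14), $\tilde\tau(x,\cdot)\in\mathcal C_n$. Hence $\delta'$ has the form (5.1). ∎

## 6. Other covariance structures.

Suppose that $X$ has covariance matrix $\Sigma$ and that the loss is $(\delta-\theta)'\Sigma^{-1}(\delta-\theta)$.

If $\Sigma$ is an unknown multiple of a known positive definite matrix, and $Y$ is as before, a linear change of variables returns us to (1.1). The bounds (1.6) then hold unchanged. This covers normal linear regression with a full-rank design, $k$ coefficients and $n$ residual degrees of freedom.

Suppose instead that $\Sigma$ is completely unknown and that an independent Wishart matrix on $n^*\ge k$ degrees of freedom is observed. Section 4 of [6] shows that the invariant rules then have the same risk functions and unbiased risk estimates as the rules (1.3), with $n=n^*-k+1$. The minimax rules of Theorem 2 are of this kind, so the lower bound carries over to the comparison with invariant certified rules. In particular, if $n^*-k$ stays bounded as $k\to\infty$, those rules fall short by an amount of order $k$, even though $n^*\to\infty$. We do not claim the upper bound for arbitrary estimators in this model.

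**REMARK 3.** The exponent $\rho$ in (1.6) is exact, but the remainder $k^{9/10}$ is not claimed to be sharp, and the constants have not been evaluated. The estimator of Theorem 4 comes from fixed-point and minimax arguments and is not given in closed form. We have not determined whether $\gamma_{k,n}/k$ converges for fixed $n$.
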